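# CONVERSE THEOREMS FOR KERNEL ESTIMATES OF THE TAIL INDEX

Claude

*Autonomous unpublished manuscript*

We ask whether regular variation can be recovered from the limit theorems for the kernel estimates of Csörgő, Deheuvels and Mason. The distribution is arbitrary, the kernel satisfies their four basic conditions, and the bandwidth runs through a single sequence with small steps. Consistency implies regular variation only for kernels which satisfy Wiener's condition. Asymptotic normality with the usual variance, around constants tending to the index, implies it for every kernel. No smaller limiting variance is possible, and for suitable kernels every slightly larger one occurs without regular variation.

For kernels which are continuous and piecewise smooth inside a bounded support, it is enough that one of the usual confidence intervals has asymptotically at least its nominal level. For Hill's estimate, the usual normal limit holds along all intermediate sequences if and only if a von Mises condition is satisfied.

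*Key words and phrases.* Tail index, Hill's estimate, regular variation, Tauberian theorems, contiguity, log-periodic tails.

## 1. Introduction and results.

Let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of a sample from a distribution function $F$ on $(0,\infty)$, with left continuous quantile function $Q$, and put $X_{0,n}=1$. Given a kernel $K$ and a bandwidth $\lambda=\lambda_n$, write $k=k_n=n\lambda_n$. Csörgő, Deheuvels and Mason (1985), cited below as CDM, proposed to estimate the tail index of $F$ by

$$a_n=\frac1{A_n}\int_0^{1/\lambda}K(v)\,dv,\qquad A_n=\sum_{j=1}^n\frac jk\,K\Big(\frac jk\Big)\{\log^+X_{n-j+1,n}-\log^+X_{n-j,n}\}.$$

The choice $K=1_{(0,1)}$ corresponds to the estimate of Hill (1975). Their conditions on the kernel are as follows.

- (H1) $K\ge0$.
- (H2) $K$ is nonincreasing and right continuous on $(0,\infty)$.
- (H3) $\int_0^\infty K(v)\,dv=1$.
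- (H4) $\int_0^\infty v^{-1/2}K(v)\,dv<\infty$.

These imply that $\|K\|^2=\int_0^\infty K^2(v)\,dv$ is finite. Fix $a\in(0,\infty)$, and consider two conditions on $F$, the second of which is a von Mises condition and implies the first.

- (D1) $1-F$ is regularly varying of order $-a$ at infinity.
- (D2) For all small $s$, $Q(1-s)=c\,s^{-1/a}\exp\int_s^1u^{-1}b(u)\,du$, where $c>0$ is a constant and $b(u)\to0$ as $u\to0$.

CDM showed that (D1) gives $a_n\to_Pa$ whenever $\lambda\to0$ and $k\to\infty$. Under (D2), strengthened when $K$ has unbounded support, they obtained the following conclusion.

- (N) There are constants $c_n\to a$ such that
$$Z_n=\frac{\sqrt k\,(a_n-c_n)}{a\|K\|}\to_wN(0,1).$$

We are interested in the reverse direction, with nothing assumed about $F$. Three questions arise.

1. Does consistency imply (D1)?
2. If it does not, does (N) imply (D1)?
3. When is (D2) necessary?

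For Hill's estimate, Mason (1982) answered the first question in the affirmative. The later converse results for that estimate known to us start from regular variation and deduce second order properties; see Geluk, de Haan, Resnick and Stărică (1997) and Segers (2002). Csörgő, Haeusler and Mason (1991) described the limit laws of sums of extreme values from an arbitrary distribution. Csörgő and Viharos (1995, 1997) found that (D1) does not make Hill's estimate asymptotically normal, although it does so for least-squares estimates. Recent nonasymptotic work also takes (D1) or (D2) as given (Boucheron and Thomas, 2015; Lederer, Sabourin and Taheri, 2025).

Close in spirit to our first question is the work of Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009). They showed that regular variation passes from the output of a linear filter to its input when a Mellin transform has no zeros, and that log-periodic tails give counterexamples otherwise. Such tails occur, for instance, among semistable laws (see Kevei, 2020). We know of no work on the second question.

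The first two questions have different answers, for the following reason. The mean of $A_n$ is essentially a convolution of the kernel with the local tail index, and a convolution may annihilate an oscillation. The variance is a positive quadratic form in the local index, and an oscillation increases its average over bandwidths. Thus the value of the limiting variance can serve as a Tauberian condition.

We shall use the following conditions on the bandwidth.

- (B1) $\lambda_n\to0$ and $k_n\to\infty$.
- (B2) $\lambda_{n-1}/\lambda_n\to1$.
- (B3) $\sqrt{k_n}\,(\lambda_{n-1}/\lambda_n-1)\to0$.

Under (B1), condition (B3) implies (B2). It holds whenever $k_n-k_{n-1}$ is bounded. This covers all sequences with $k_n\uparrow\infty$ and $k_n/n\downarrow0$, as well as their integer parts.

The first theorem is an application of Wiener's theorem, and sets the stage for the others.

**THEOREM 1.** *Assume* (H1–4) *and* (B1–2). *The implication "$a_n\to_Pa$ implies* (D1)*" is valid for every $F$ if and only if*

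$$\int_0^\infty v^{i\omega}K(v)\,dv\ne0\quad\text{for all real }\omega.\tag{W}$$

Our main result needs neither (W) nor any smoothness of $K$ or $F$.

**THEOREM 2.** *Assume* (H1–4), (B1) *and* (B3), *and let $F$ be arbitrary. Suppose that, for some constants $c_n\to a$, the sequence $Z_n$ converges weakly to a square integrable random variable $Z$. Then $\operatorname{Var}Z\ge1$, and $\operatorname{Var}Z=1$ implies* (D1). *In particular,* (N) *implies* (D1).

A normal limit alone is not enough, even if it is free of bias and holds for all bandwidths.

Put $\Lambda=\sup\{v:K(v)>0\}$. We call a kernel satisfying (H1–4) *regular* if $\Lambda<\infty$, and $vK(v)$ is Lipschitz on $(0,\Lambda)$ and continuously differentiable there outside a finite set. A jump at $\Lambda$ is allowed.

**THEOREM 3.** *Let $K_0$ be regular. There exist a convex combination $K$ of ten kernels of the form $\mu K_0(\mu v)$, and a number $\tau_0>1$, with the following property. For every $\tau\in(1,\tau_0]$ there is an $F$, whose tail is not regularly varying, such that*

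$$\frac{\sqrt k\,(a_n-a)}{a\|K\|}\to_wN(0,\tau)$$

*for every sequence satisfying* (B1).

For regular kernels, a single coverage probability decides the matter. Let $\Phi$ be the standard normal distribution function.

**THEOREM 4.** *Let $K$ be regular, assume* (B1–2), *and let $F$ be arbitrary. Suppose that, for some constants $c_n\to a$ and $z_n\to z\in(0,\infty)$,*

$$\liminf_{n\to\infty}P(|Z_n|\le z_n)\ge2\Phi(z)-1.$$

*Then* (D1) *holds and $Z_n\to_wN(0,1)$.*

This leads to the exact range of validity of (N), and to an answer to the third question.

**THEOREM 5.** *Let $K$ be regular.*

(i) *If $K(\Lambda-)=0$, then* (D1) *is equivalent to* (N) *for one sequence satisfying* (B1–2), *and also to* (N) *for all sequences satisfying* (B1).

(ii) *If $K(\Lambda-)>0$, then* (D2) *is equivalent to* (N) *for all sequences satisfying* (B1).

Finally, centering at $a$ itself forces the slowly varying factor to converge, unless very few order statistics are used.

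**THEOREM 6.** *Assume* (H1–4), (B1) *and* (B3), *and suppose that $k_n\ge(\log n)^{2+\varepsilon}$ for some $\varepsilon>0$ and all large $n$. If* (N) *holds with $c_n=a$, then $x^a(1-F(x))$ has a finite positive limit as $x\to\infty$.*

REMARK 1. Consider, for a regular kernel and under (B1–2), the interval with endpoints $a_n(1\pm z\|K\|/\sqrt k)$. By Theorem 4, there is no distribution for which the lower limit of its probability of covering $a$ exceeds the nominal level. That level is reached only under (D1).

REMARK 2. In Theorem 5, the new assertions are the necessity of (D1) and of (D2). The sufficiency of (D2) is due to CDM. The sufficiency of (D1) in (i) is of the kind found by Csörgő and Viharos (1997).

REMARK 3. In Theorem 2, boundedness of $\lambda_{n-1}/\lambda_n$ cannot replace (B3); see the end of Section 2.5. In Theorem 6, one cannot take $\varepsilon=0$. Indeed, let $K$ have bounded support, let $k_n=(\log n)^2$, and take $b=1/(l\log l)$ with $l(u)=e+\log(1/u)$. Theorem 2 of CDM gives (N) with $c_n=a$, although $\int_0^1u^{-1}b(u)\,du=\infty$. We do not know whether Theorem 4 extends to all kernels satisfying (H1–4).

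EXAMPLES. (a) Hill's kernel is regular and has a jump at $\Lambda=1$. For it, (D2) is therefore necessary as well as sufficient for (N) to hold along all intermediate sequences.

(b) The optimal kernels of CDM are proportional to $(\Lambda^\alpha-v^\alpha)^+$, with $\alpha>0$. They are regular and continuous. Their transform is proportional to $\Lambda^{i\omega}/\{(1+i\omega)(1+\alpha+i\omega)\}$, so that (W) holds. Under (B1–2), consistency, (N) and (D1) are all equivalent for these kernels.

(c) Average Hill's estimates between $k$ and $2k$, uniformly on the logarithmic scale. This is a variant of the smoothing of Resnick and Stărică (1997), and gives the regular kernel

$$K(v)=(\min(1,1/v)-1/2)^+/\log2,$$

which violates (W) at $\omega=2\pi/\log2$. Take the St. Petersburg distribution, $P(X=2^j)=2^{-j}$ for $j\ge1$. Although (D1) fails, Lemma 1 below and a telescoping sum give $a_n\to_P1$ under (B1).

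If $2^{-j_n}/\lambda_n\to c\in(1,2)$ for some integers $j_n$, then Lemma 7 gives a centered normal limit for $\sqrt k(a_n-1)$, with variance

$$\frac c4\sum_{j\ge0}2^{-j-1}(j-1)^2=\frac c2.$$

The nominal variance is $\|K\|^2=(1-\log2)/(\log2)^2\approx0.639$. The true variance is sometimes smaller than this. Its logarithmic average over $c$, however, is $1/(2\log2)\approx0.721$.

## 2. Proofs of the theorems.

We first indicate the idea. Put $\gamma=1/a$ and $\varphi(t)=e^{-t}K(e^{-t})$, and suppose for the moment that $\log Q(1-e^{-y})$ has a smooth derivative $f(y)$. At the bandwidth $e^{-x}$, the statistic $A_n$ is close to $\int f(x+t)\varphi(t)\,dt$, and $k$ times its variance is close to a quadratic form in $f(x+\cdot)$.

Now average over $x$, *using $\varphi$ itself as the weight*. Since convolution is commutative, consistency says that the functions $f(x+\cdot)$ average to the constant $\gamma$. By strict convexity, their variances can all equal the variance for that constant only if they all equal $\gamma$.

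The difficulty is that, in general, $f$ and $\varphi'$ are both measures, so that $A_n$ has no linear expansion. Moreover, weak convergence gives no control of moments. We shall replace the variance formula by an inequality of Cramér–Rao type.

Section 2.1 introduces limit measures and proves Theorem 1. Section 2.2 contains the convexity argument, and Section 2.3 the inequality and the proof of Theorem 2. Regular kernels are treated in Section 2.4. Theorems 3 and 6 are proved in Sections 2.5 and 2.6. Conditions (H1–4) and (B1) are in force throughout, and $C$ denotes a constant which may change from line to line.

### 2.1 *Preliminaries and limit measures.*

Put $x_n=\log(1/\lambda_n)$ and $\delta_n=k_n^{-1/2}$.

The function $\varphi$ is a left continuous probability density, positive exactly on $(t_0,\infty)$, where $t_0=-\log\Lambda\ge-\infty$. We set $\varphi(\infty)=0$, and note that $\int e^t\varphi^2(t)\,dt=\|K\|^2$. Since $e^t\varphi(t)$ is nondecreasing,

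$$d\varphi=\rho(dt)-\varphi(t)\,dt\quad\text{for a positive measure }\rho.$$

For the same reason, $\sup_{[j,j+1]}\varphi\le e^2\int_{j+1}^{j+2}\varphi$. Also $\rho([j,j+1))\le2\sup_{[j,j+1]}\varphi$. Hence (H3–4) give

$$\sum_{j\in\mathbb Z}(1+e^{j/2})\sup_{[j,j+1]}\varphi<\infty,\qquad\int(1+e^{t/2})\,|d\varphi|(t)<\infty.\tag{1}$$

Define a locally finite measure $m$, carried by $[0,\infty)$, by

$$m(B)=\operatorname{Leb}\{w>0:-\log(1-F(e^w))\in B\}.$$

Then $q(y)=m((-\infty,y))$ equals $\log^+Q(1-e^{-y})$ for $y>0$. Write $m_x(B)=m(x+B)$. Condition (D1) is equivalent to regular variation of $Q(1-s)$ of order $-\gamma$ at zero. It is therefore equivalent to the vague convergence $m_x\to\gamma\,dt$ as $x\to\infty$.

We call $m$ *translation bounded* if $\sup_xm([x,x+1])<\infty$. A *limit measure* is a vague limit of $m_x$ along a sequence $x\to\infty$.

We may take $X_i=Q(1-e^{-E_i})$, where the $E_i$ are independent standard exponential variables. Define $H_n$ and $\xi_n$ by

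$$H_n(t)=-\log\big(k^{-1}\#\{i\le n:E_i>x_n+t\}\big)=t+\delta_n\xi_n(t).$$

The function $H_n$ is nondecreasing. Writing each spacing in $A_n$ as the length of an interval, we obtain

$$A_n=\int\varphi(H_n(t))\,m_{x_n}(dt).\tag{2}$$

We also put $A(x)=\int\varphi\,dm_x$ and $D(x)=\int_{-x}^\infty\varphi(t)\,dt$, so that $a_n=D(x_n)/A_n$.

The uniform tail empirical process converges weakly in $D[0,\infty)$ to a Wiener process $W$ (see de Haan and Ferreira, 2006, Chapter 5). All our theorems concern only the laws of the individual $a_n$. By Skorohod's theorem, we may thus place the samples of different sizes on one space so that, almost surely,

$$\xi_n(t)\to\xi(t)=-e^tW(e^{-t})\quad\text{uniformly on compact sets}.\tag{3}$$

The process $\xi$ has covariance $e^{\min(s,t)}$, and hence independent increments.

Given $c_n\to a$, put

$$\gamma_n=D(x_n)/c_n,\qquad T_n=\sqrt k\,(A_n-\gamma_n),\qquad\sigma_0=\gamma\|K\|.$$

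Then $\gamma_n\to\gamma$. On events where either $Z_n$ or $T_n$ is bounded,

$$T_n=-(\sigma_0+o(1))Z_n.\tag{4}$$

**LEMMA 1.** *Let $m$ be translation bounded. Suppose that $m_{x_n}\to\nu$ along a subsequence, and that $\nu$ does not charge the discontinuities of $\varphi$. Then $A_n\to_P\int\varphi\,d\nu$ along this subsequence.*

PROOF. If $\nu\{\pm L\}=0$, the part of (2) over $[-L,L]$ converges to $\int_{-L}^L\varphi\,d\nu$, because $H_n(t)\to t$ uniformly there.

By (1), $\varphi(t)\le Ce^{-t/2}$. Jensen's inequality then gives $E\varphi(H_n(t))\le Ce^{-t/2}$, so that the part over $(L,\infty)$ has expectation at most $Ce^{-L/2}$.

Finally, the ratio of the uniform empirical distribution function to the identity tends to one in probability, uniformly on $[\lambda_n,1]$ (Wellner, 1978). Thus $\sup_{-x_n\le t\le0}|H_n(t)-t|\to_P0$. With probability tending to one, the part over $(-\infty,-L)$ is therefore at most $C\sum_{j\le1-L}\sup_{[j,j+1]}\varphi$. Let $L\to\infty$. ∎

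By a *profile* we mean a function

$$f(s)=\int\chi(t-s)\,\nu(dt),$$

where $\nu$ is a limit measure and $\chi$ is a continuous probability density with compact support. Translates of profiles are profiles. If $m$ is translation bounded, then profiles are bounded and continuous, and the family $(m_x)$ is vaguely relatively compact. In that case (D1) holds as soon as every profile is identically $\gamma$.

Let $n(x)=\min\{n:x_n\ge x\}$ and $\delta(x)=\delta_{n(x)}$. The function $n(x)$ is nondecreasing and tends to infinity. As $x\to\infty$,

$$0\le x_{n(x)}-x=o(1)\ \text{ under (B2)},\qquad x_{n(x)}-x=o(\delta(x))\ \text{ under (B3)}.\tag{5}$$

**LEMMA 2.** *Assume* (B2), *and suppose that $\liminf P(|A_n-\gamma|<\varepsilon)>0$ for every $\varepsilon>0$. Then $m$ is translation bounded, every limit measure is a limit of $m_{x_n}$ along a subsequence, and every profile satisfies*

$$\int f(x+s)\varphi(x)\,dx=\gamma\quad\text{for all }s.\tag{6}$$

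PROOF. Choose a compact interval $I$ of length two such that $\varphi\ge c>0$ on a neighborhood of $I$. By (2) and (3), $P(A_n\ge c\,m_{x_n}(I))\to1$. Hence $m_{x_n}(I)$ is bounded, and the first two assertions follow from (5).

The translates of a limit measure $\nu$ are limit measures. All but countably many of them give no mass to the discontinuities of $\varphi$. By Lemma 1 and the hypothesis, $\int\varphi(t-x)\,\nu(dt)=\gamma$ for almost every $x$. Integration against a translate of $\chi$ gives (6). ∎

PROOF OF THEOREM 1. Consistency means that $A_n\to_P\gamma$, and the integral in (W) equals $\int e^{-i\omega t}\varphi(t)\,dt$. Under (W), the translates of $\varphi$ span a dense subspace of $L^1$, by Wiener's theorem (Korevaar, 2004, Chapter II). Thus (6) forces every profile to equal $\gamma$, and (D1) follows.

Suppose instead that the transform vanishes at $\omega$, which is necessarily nonzero. As in Jacobsen et al. (2009), we use a log-periodic perturbation. For $0<\varepsilon\le1$, let $F$ be the distribution on $[1,\infty)$ for which

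$$m(dy)=\gamma(1+\varepsilon\cos\omega y)\,dy,\qquad y\ge0.\tag{7}$$

Its limit measures have the densities $f_\theta(t)=\gamma(1+\varepsilon\cos(\omega t+\theta))$, so that its tail is not regularly varying of any order. But $\int\varphi f_\theta=\gamma$ for every $\theta$, and Lemma 1 gives $A_n\to_P\gamma$. ∎

### 2.2 *The convexity argument.*

For bounded continuous $f$, put

$$V(f)=\int_{t_0}^\infty e^t\Big(\int_{(t,\infty)}f\,d\varphi\Big)^2dt.$$

This is finite by (1) and Minkowski's inequality, and $V(\gamma)=\sigma_0^2$.

**LEMMA 3.** *Let $m$ be translation bounded. Suppose that every profile satisfies* (6) *and $V(f)\le\sigma^2$. Then $\sigma^2\ge\sigma_0^2$, and equality implies* (D1).

PROOF. Let $f$ be a profile, and fix $t$. Under the probability law $\varphi(x)\,dx$, the quantity $\int_{(t,\infty)}f(x+s)\,d\varphi(s)$ has mean $\int_{(t,\infty)}\gamma\,d\varphi$, by (6). Split its second moment into squared mean and variance, and integrate with respect to $e^t\,dt$. This gives

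$$\sigma^2\ge\int V(f(x+\cdot))\,\varphi(x)\,dx=\sigma_0^2+\int V(f(x+\cdot)-\gamma)\,\varphi(x)\,dx.\tag{8}$$

The inequality follows.

Suppose that $\sigma^2=\sigma_0^2$. Then, for almost every $x>t_0$, the measure $(f(x+s)-\gamma)\,d\varphi(s)$ vanishes on $(t_0,\infty)$. On that interval $\varphi$ is positive and tends to zero at infinity, so the support of $d\varphi$ contains a point $s_0>t_0$. By continuity, $f(x+s_0)=\gamma$ for all $x>t_0$. The same holds for every translate of $f$. Hence $f\equiv\gamma$. ∎

### 2.3 *An information inequality.*

In this section we assume (B3), and that $T_n\to_wT$, where $\operatorname{Var}T=\sigma^2<\infty$. In particular, Lemma 2 applies.

For $h\in C_c^\infty(\mathbb R)$, an integration by parts shows that

$$|h|_*^2:=\int e^{-t}h'(t)^2\,dt=\int e^{-t}(h'(t)-h(t))^2\,dt.$$

For large $n$, the map $y\mapsto y+\delta_nh(y-x_n)$ is an increasing diffeomorphism of $[0,\infty)$. Replacing each $E_i$ by its inverse image turns $A_n$ into

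$$A_n^h=\int\varphi\big(H_n(t+\delta_nh(t))\big)\,m_{x_n}(dt).$$

Put $\Delta_n=(A_n^h-A_n)/\delta_n$.

**LEMMA 4.** *The sequence $\Delta_n$ is tight. Each of its weak limit points $\Delta$ satisfies*

$$|E\Delta|\le\sigma_h:=\sigma\big(e^{|h|_*^2}-1\big)^{1/2},\qquad E|\Delta|^{3/2}\le C,$$

*where $C$ depends only on $h$ and on the law of $T$.*

PROOF. The likelihood ratio of the modified sample with respect to the original one is

$$L_n=\prod_{i=1}^n\big(1+\delta_nh'(E_i-x_n)\big)\exp\big(-\delta_nh(E_i-x_n)\big).$$

Its factors are independent, have mean one and are uniformly $1+O(\delta_n)$. The sum of their variances tends to $|h|_*^2$. Hence $\log L_n\to_wN(-|h|_*^2/2,|h|_*^2)$, and the two sequences of laws are contiguous. It follows that $T_n+\Delta_n$ is tight, and so is $\Delta_n$.

Pass to a subsequence along which $(T_n,L_n)\to_w(T,L)$ and $(T_n,\Delta_n)\to_w(T,\Delta)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) states that $Eg(T+\Delta)=E\{g(T)L\}$ for all measurable $g\ge0$. Therefore

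$$E|T+\Delta|^{3/2}\le(ET^2)^{3/4}(EL^4)^{1/4},\qquad E\Delta=\operatorname{Cov}(T,L).$$

Since $\operatorname{Var}L=e^{|h|_*^2}-1$, the lemma follows. ∎

For a compact interval $I$, define measures on the line by

$$M_h(B)=\iint1_B(y-s)\,h(s)\,d\varphi(s)\,m(dy),\qquad\Theta_I(B)=\iint1_B(y-s)\,1_I(s)\,|d\varphi|(s)\,m(dy).$$

Both are translation bounded in total variation. The next lemma says that tightness prevents $\Theta_I$ from concentrating at the scale of the sampling error. Its proof rests on the monotonicity of $K$.

**LEMMA 5.** *For every $I$ and every $B>0$,*

$$\Theta_I\big([x-B\delta(x),\,x+B\delta(x)]\big)=O(\delta(x))\quad\text{as }x\to\infty.$$

PROOF. By (5), it suffices to consider the intervals $[x_n-B\delta_n,x_n+B\delta_n]$. We have $|d\varphi|\le\varphi\,dt+\rho$, and the contribution of $\varphi\,dt$ has a bounded density. Thus we need only show that

$$r_n=\delta_n^{-1}\int_{I'}\rho([t-B\delta_n,t+B\delta_n])\,m_{x_n}(dt)$$

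is bounded, where $I'$ is a compact interval containing $I$ in its interior.

Choose $h\ge0$ with $h=2B+3$ on $I'$. For $t$ in the support of $h$, let $J_n(t)=[H_n(t),H_n(t+\delta_nh(t)))$. Integrating over that support, we have

$$\Delta_n=\delta_n^{-1}\int\rho(J_n(t))\,m_{x_n}(dt)-\delta_n^{-1}\int\Big(\int_{J_n(t)}\varphi(s)\,ds\Big)m_{x_n}(dt).$$

By (3), the length of $J_n(t)$ is $\delta_n(h(t)+o(1))$, uniformly in $t$. The second term is therefore $O_P(1)$. By Lemma 4, so is the first.

The event $\{-B-2<\xi<-B-1\text{ on }I'\}$ has positive probability. On it, for large $n$, $J_n(t)$ contains $[t-B\delta_n,t+B\delta_n]$ for every $t\in I'$, and the first term is at least $r_n$. Since $r_n$ is not random, it is bounded. ∎

**LEMMA 6.** *For every $h\in C_c^\infty(\mathbb R)$ and $\ell>0$,*

$$\limsup_{x\to\infty}|M_h((x,x+\ell])|\le\sigma|h|_*\,\ell.$$

PROOF. We first treat short intervals over which the sample size is almost constant. Given an integer $R$, call $x$ *good* if

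$$n(x+R\delta(x))\le(1+\delta(x)^{1/2})\,n(x),$$

and *bad* otherwise. Write $\delta=\delta(x)$ and

$$d(x)=M_h((x,x+R\delta])/(R\delta).$$

By Lemma 5, $d(x)$ is bounded as $x\to\infty$.

STEP 1. We compare $d(x)$ with an average of variables $\Delta_n$. Let $I_0$ be a compact interval containing the support of $h$ in its interior, and let $I$ contain $I_0$ in its interior. Fix $B>1$ and positive integers $R>2B$ and $J$. Put

$$\Omega_B=\Big\{\sup_{I_0}(|\xi|+|h|)\le B-1\Big\},\qquad n_j=n(x+j\delta/J),\quad1\le j\le RJ.$$

Let $x\to\infty$ through good points. By (5),

$$\delta_{n_j}/\delta\to1,\qquad x_{n_j}=x+\delta(j/J+o(1)).$$

Write $A_{n_j}$ and $A^h_{n_j}$ as integrals with respect to $m_x(dt)$. The two arguments of $\varphi$ coincide for $t\notin I_0$. By (3), uniformly for $t\in I_0$, they are

$$t+\delta\{\xi(t)-j/J+o(1)\}\quad\text{and}\quad t+\delta\{\xi(t)+h(t)-j/J+o(1)\}.$$

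Now $\varphi(u)=\int1\{s<u\}\,d\varphi(s)$. With $z=(t-s)/\delta$, we obtain

$$\frac1J\sum_{j=1}^{RJ}\delta_{n_j}\Delta_{n_j}=\int_{I_0}\!\int S(t,z)\,d\varphi(s)\,m_x(dt),$$

where

$$S(t,z)=\frac1J\sum_{j=1}^{RJ}\Big[1\{j/J<z+\xi(t)+h(t)+o(1)\}-1\{j/J<z+\xi(t)+o(1)\}\Big].$$

For large $x$, the quantity $R\delta\,d(x)$ is the same double integral with $S$ replaced by $h(s)1\{0<z\le R\}$.

Eventually all the $o(1)$ terms are smaller than $1/J$ in absolute value. On $\Omega_B$, counting the indices $j$ then gives the following three facts.

- Both integrands vanish for $z\notin[-B,R+B]$.
- They differ by at most $5/J$ for $B\le z\le R-B$.
- They are bounded everywhere by $\sup|h|+4$.

Apply Lemma 5 at $x$ and at $x+R\delta$. We find that on $\Omega_B$, eventually,

$$\Big|\frac1{RJ}\sum_{j=1}^{RJ}\frac{\delta_{n_j}}\delta\,\Delta_{n_j}-d(x)\Big|\le\frac{C_B}R+\frac{C_R}J.\tag{9}$$

Here $C_B$ does not depend on $R$ or $J$, and $C_R$ does not depend on $J$.

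STEP 2. Take a sequence of good points along which $d(x)\to d$ and the vector $(1_{\Omega_B},\Delta_{n_1},\dots,\Delta_{n_{RJ}})$ converges weakly. Let $\bar\Delta$ be the average of the last $RJ$ coordinates of the limit. By Lemma 4, $|E\bar\Delta|\le\sigma_h$ and $E|\bar\Delta|^{3/2}\le C$, where $C$ does not depend on $B$, $R$ or $J$.

On the event that the first coordinate equals one, $|\bar\Delta-d|$ is at most the right side of (9). Hölder's inequality therefore gives

$$|d|\,P(\Omega_B)\le\sigma_h+C\,(1-P(\Omega_B))^{1/3}+C_B/R+C_R/J.$$

Let $\eta>0$. Choosing first $B$, then $R$ and then $J$ large, we obtain an $R$ such that

$$|d(x)|\le\sigma_h+\eta\quad\text{for all large good }x.\tag{10}$$

STEP 3. Cover $(x,x+\ell]$ by the blocks $(y_i,y_{i+1}]$, where $y_0=x$ and $y_{i+1}=y_i+R\delta(y_i)$. Finitely many suffice, because $\delta(\cdot)$ is bounded away from zero on compact sets. By (10), the complete blocks with good $y_i$ contribute at most $(\sigma_h+\eta)\ell$. By Lemma 5, each other block, including the last incomplete one, contributes at most $C\delta(y_i)$.

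For $y\ge x$, put $p(y)=(n(y)e^{-x})^{1/4}$. This function is nondecreasing, and on $[x,x+\ell]$ it lies between two constant multiples of $\delta(y)^{-1/2}$. Across a block with bad $y_i$, it therefore increases by at least a constant $c=c(\ell)>0$. Since $p(x)\to\infty$,

$$\sum_{y_i\text{ bad}}\delta(y_i)\le C\sum_{j\ge0}(p(x)+cj)^{-2}\to0.$$

Letting $\eta\downarrow0$, we obtain the assertion with $\sigma_h$ in place of $\sigma|h|_*$. Since $M_h$ is linear in $h$, it remains to replace $h$ by $\varepsilon h$ and let $\varepsilon\downarrow0$. ∎

PROOF OF THEOREM 2. By (4), the assumptions of this section hold with $\sigma^2=\sigma_0^2\operatorname{Var}Z$. Let $f$ be the profile built from $\nu$ and $\chi$, and let $m_x\to\nu$ along a sequence. Then

$$\int\chi(y-x)\,M_h(dy)=\int\Big\{\int\chi(t-s)h(s)\,d\varphi(s)\Big\}m_x(dt)\to\int hf\,d\varphi.$$

Approximate $\chi$ uniformly by step functions with a common bounded support. Lemma 6 and Fubini's theorem give

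$$\Big|\int h'(t)\Big(\int_{(t,\infty)}f\,d\varphi\Big)dt\Big|=\Big|\int hf\,d\varphi\Big|\le\sigma\Big(\int e^{-t}h'(t)^2\,dt\Big)^{1/2}.$$

The derivatives $h'$ are the members of $C_c^\infty$ with integral zero. They are dense in $L^2(e^{-t}dt)$, since an integral can be corrected at arbitrarily small cost by a bump placed far to the right. By duality, $V(f)\le\sigma^2$. Lemmas 2 and 3 complete the proof. ∎

### 2.4 *Regular kernels.*

Let $K$ be regular, and put $\kappa=\varphi(t_0+)=\Lambda K(\Lambda-)$. The measure $d\varphi$ consists of an atom of mass $\kappa$ at $t_0$ and a density $\varphi'(t)=O(e^{-t})$ on $(t_0,\infty)$. Thus $\int_{t_0}^\infty\varphi'(t)\,dt=-\kappa$. Let $\Sigma$ be the finite set formed by $t_0$ and the points where $\varphi$ is not continuously differentiable. Define the nondecreasing functions

$$u_n(z)=\delta_n^{-1}\int\big[1\{t\ge t_0-\delta_nz\}-1\{t>t_0\}\big]\,m_{x_n}(dt).$$

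**LEMMA 7.** *Let $m$ be translation bounded, and let $m_{x_n}\to\nu$ along a subsequence, where $\nu(\Sigma)=0$. Along this subsequence,*

$$\sqrt k\,(A_n-A(x_n))=\int_{t_0}^\infty\xi\varphi'\,d\nu+\kappa\,u_n(\zeta_n)+o_P(1),$$

*where $\zeta_n\to\xi(t_0)$ almost surely.*

PROOF. Write $\varphi=\varphi^c-\kappa1_{(-\infty,t_0]}$. The function $\varphi^c$ is constant on $(-\infty,t_0]$, and is Lipschitz as a function of $e^{-t}\in[0,\infty)$. Consider

$$\delta_n^{-1}\{\varphi^c(H_n(t))-\varphi^c(t)\}.$$

By (3) and the monotonicity of $H_n$, this eventually vanishes for all $t<t_0-1$. It is eventually bounded on compact sets, and converges to $\xi(t)\varphi'(t)$ uniformly on compact sets avoiding $\Sigma$. Its absolute value is at most $C\delta_n^{-1}|e^{-H_n(t)}-e^{-t}|$, whose expectation is at most $Ce^{-t/2}$. Its integral with respect to $m_{x_n}$ therefore converges in probability to the first term of the lemma.

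For the jump, note that $\{t:H_n(t)>t_0\}$ is a half-line of the form $[t_0-\delta_n\zeta_n,\infty)$. This produces the second term. Since $H_n(t_0-\delta_nz)>t_0$ exactly when $\xi_n(t_0-\delta_nz)>z$, (3) gives $\zeta_n\to\xi(t_0)$. ∎

The integral in Lemma 7 equals $G_\nu+\xi(t_0)\int_{t_0}^\infty\varphi'\,d\nu$, where

$$G_\nu=\int_{t_0}^\infty(\xi(t)-\xi(t_0))\,\varphi'(t)\,\nu(dt).$$

The variable $G_\nu$ is centered normal and independent of $\xi(t_0)$. Its variance is

$$V(\nu)=\int_{t_0}^\infty e^t\Big(\int_t^\infty\varphi'\,d\nu\Big)^2dt,$$

which agrees with $V(f)$ when $\nu=f\,dt$.

PROOF OF THEOREM 4. By (4), for every $z'>z$,

$$\liminf P(|T_n|\le\sigma_0z')\ge2\Phi(z)-1.$$

In particular, Lemma 2 applies. Let $\nu$ be a limit measure with $\nu(\Sigma)=0$, and take a subsequence along which $m_{x_n}\to\nu$.

By Helly's theorem, we may assume that the functions $\kappa u_n+\sqrt k(A(x_n)-\gamma_n)$ converge to a nondecreasing function $u$ with values in $[-\infty,\infty]$, at all its continuity points. Almost surely, $\xi(t_0)$ is such a point. By Lemma 7, in the extended real line,

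$$T_n\to_PG_\nu+Y,\qquad Y=u(\xi(t_0))+\xi(t_0)\int_{t_0}^\infty\varphi'\,d\nu.$$

Now $Y$ is independent of $G_\nu$, and shifting a centered normal variable cannot increase the probability of a symmetric interval. Hence

$$2\Phi(z)-1\le P(|G_\nu+Y|\le\sigma_0z)\le P(|G_\nu|\le\sigma_0z).\tag{11}$$

It follows that $V(\nu)\le\sigma_0^2$.

This bound applies to all but countably many translates $\nu_x$ of any limit measure. A profile is the density of a mixture $\int\chi(x)\nu_x\,dx$, and $V$ is convex. Thus $V(f)\le\sigma_0^2$ for every profile, and Lemma 3 gives (D1).

We now know that $\nu=\gamma\,dt$ and $V(\nu)=\sigma_0^2$, so that both inequalities in (11) are equalities. A nonzero shift strictly decreases the probability in question. Hence $Y=0$ almost surely. Every subsequence thus has a further subsequence along which $T_n\to_wN(0,\sigma_0^2)$, and (4) completes the proof. ∎

PROOF OF THEOREM 5. Under (D1) we have $A(x_n)\to\gamma$, and Lemma 7 reads

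$$\sqrt k\,(A_n-A(x_n))=G+\kappa\{u_n(\zeta_n)-\gamma\xi(t_0)\}+o_P(1),$$

where $G$ is $N(0,\sigma_0^2)$. The middle term is zero if $\kappa=0$. It tends to zero under (D2), since then $u_n(z)\to\gamma z$ locally uniformly. In both cases (N) holds with $c_n=D(x_n)/A(x_n)$. Together with Theorem 4, this proves (i) and the sufficiency in (ii).

Now let $\kappa>0$, and assume (N) for all sequences satisfying (B1). Theorem 4 gives (D1). Once (D1) is known, the argument leading to $Y=0$ uses only (B1), and shows that $u(z)=\kappa\gamma z$. Taking increments, we conclude that for every such sequence and every $z>0$,

$$\delta_n^{-1}m\big([x_n+t_0,\,x_n+t_0+z\delta_n)\big)=u_n(0)-u_n(-z)\to\gamma z.\tag{12}$$

Let $y_j\to\infty$ and $0<d_j\to0$ be arbitrary, and put $n_j=\lceil e^{y_j-t_0}d_j^{-2}\rceil$. Passing to a subsequence, we may suppose that $n_j$ is strictly increasing. Set $\lambda_{n_j}=e^{t_0-y_j}$, and $\lambda_n=n^{-1/2}$ for the remaining $n$. Then (B1) holds and $\delta_{n_j}\sim d_j$. By (12) and monotonicity in $z$, $m([y_j,y_j+d_j))/d_j\to\gamma$. We have shown that

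$$\frac{q(y+d)-q(y)}d\to\gamma\quad\text{as }y\to\infty\text{ and }d\downarrow0\text{ jointly}.$$

Consequently $q$ is Lipschitz on a half-line, and has a version of its derivative which tends to $\gamma$. This is (D2), with $b(e^{-y})=q'(y)-\gamma$. ∎

### 2.5 *Normal limits without regular variation.*

PROOF OF THEOREM 3. Let $\varphi$ correspond to a finite mixture of regular kernels, and suppose that its Fourier transform vanishes at $\omega$. Take $F$ as in (7). For large $x$, we have $A(x)=\gamma$ and $D(x)=1$ exactly.

Consider a subsequence along which $\omega x_n\to\theta$ modulo $2\pi$. Lemma 7, applied to each component, gives

$$\sqrt k\,(A_n-\gamma)\to_P\int\xi f_\theta\,d\varphi.$$

Introduce the bilinear form $\langle u,v\rangle=\int e^tu(t)v(t)\,dt$, without complex conjugation, and put

$$g(t)=g[\varphi](t)=-\int_{(t,\infty)}e^{i\omega s}\,d\varphi(s),\qquad\beta_1(\varphi)=\langle\varphi,g\rangle,\qquad\beta_2(\varphi)=\langle g,g\rangle.$$

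The limit above is centered normal, with variance

$$\gamma^2\int e^t\{\varphi+\varepsilon\operatorname{Re}(e^{i\theta}g)\}^2dt=\gamma^2\Big\{\|K\|^2+\frac{\varepsilon^2}2\langle g,\bar g\rangle+2\varepsilon\operatorname{Re}(e^{i\theta}\beta_1)+\frac{\varepsilon^2}2\operatorname{Re}(e^{2i\theta}\beta_2)\Big\}.\tag{13}$$

Since $d\varphi\ne0$, we have $\langle g,\bar g\rangle>0$. If $\beta_1=\beta_2=0$, then (13) does not depend on $\theta$. The theorem then follows, with $\tau=1+\varepsilon^2\langle g,\bar g\rangle/(2\|K\|^2)$ and $0<\varepsilon\le1$.

Translations of $\varphi$ correspond to rescalings of $K$, and the three conditions to be met are homogeneous. It therefore suffices to meet them with a positive combination of ten translates of the function $\varphi_0$ corresponding to $K_0$.

Write $U_Lu(t)=e^{-L/2}u(t-L)$. This is an isometry of $L^2(e^tdt)$, and $g[U_L\varphi]=e^{i\omega L}U_Lg[\varphi]$. For fixed $u$ and $v$ in this space, $\langle U_Lu,U_{L'}v\rangle\to0$ as $|L-L'|\to\infty$.

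STEP 1. We have $|g[\varphi_0](t)|\le C\min(1,e^{-t})$. By dominated convergence, both $\beta_r(\varphi_0)$ tend to $\|K_0\|^2$ as $\omega\to0$. Fix $\omega>0$ such that neither is zero.

STEP 2. Let $\varphi_1(t)=\varphi_0(t)+\varphi_0(t+L)$, where $\omega L$ is an odd multiple of $\pi$. The Fourier transform of $\varphi_1$ vanishes at $\omega$. The second summand is $e^{-L/2}U_{-L}\varphi_0$, so that $\beta_r(\varphi_1)\to\beta_r(\varphi_0)$ as $L\to\infty$. Fix $L$ such that $\beta_1(\varphi_1)\beta_2(\varphi_1)\ne0$.

STEP 3. Let $\omega L'\equiv2\pi/5$ modulo $2\pi$. For $p_0=1$ and $p=(p_1,\dots,p_4)\in[1/2,3/2]^4$, put

$$\varphi_p=\sum_{j=0}^4\sqrt{p_j}\;U_{jL'}\varphi_1.$$

The Fourier transform still vanishes at $\omega$. As $L'\to\infty$, uniformly in $p$,

$$\frac{\beta_r(\varphi_p)}{\beta_r(\varphi_1)}\to\sum_{j=0}^4p_je^{2\pi irj/5},\qquad r=1,2.$$

The limit is an affine map from $\mathbb R^4$ to $\mathbb C^2$ which vanishes at $(1,1,1,1)$. It is bijective. Indeed, a real vector $(0,d_1,\dots,d_4)$ whose discrete Fourier coefficients of orders 1 and 2 vanish is constant, and hence zero. By Brouwer's theorem, for large $L'$ there is a $p$ with $\beta_1(\varphi_p)=\beta_2(\varphi_p)=0$. Normalizing $\varphi_p$ gives the required kernel. ∎

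To justify the first claim of Remark 3, use $\varphi_1/2$ instead. Since $\beta_1\ne0$, for small $\varepsilon$ the variance (13) takes values on both sides of $\sigma_0^2$. It therefore equals $\sigma_0^2$ for some $\theta$. Let $x_n$ be the largest number not exceeding $\frac12\log n$ with $\omega x_n\equiv\theta$ modulo $2\pi$. Then $\lambda_{n-1}/\lambda_n$ is bounded and (N) holds, while (D1) fails.

### 2.6 *Centering at the index.*

PROOF OF THEOREM 6. By Theorem 2, (D1) holds. Put $r(y)=q(y)-\gamma\max(y,0)$ and

$$\mathcal E(x)=A(x)-\gamma D(x)=\int\varphi(y-x)\,dr(y).$$

We shall prove that $\mathcal E$ is integrable, and deduce that $r$ has a finite limit.

STEP 1. For $z\ge0$, let $Y_n(z)$ be the $l$th largest of $E_1,\dots,E_n$, where $l=\lceil ne^{-z}\rceil$. For $z<0$, let $Y_n(z)=z$. By (1), (2) and Fubini's theorem,

$$A_n=-\int q(Y_n(x_n+s))\,d\varphi(s),\qquad A(x)=-\int q((x+s)+)\,d\varphi(s).\tag{14}$$

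Jointly in $l$, the $l$th largest observation is distributed as $\log(\Gamma_{n+1}/\Gamma_l)$, where the $\Gamma_l$ are partial sums of independent standard exponential variables. Let $0<\vartheta<1/2$. By the law of the iterated logarithm, $\sup_ll^\vartheta|\log(\Gamma_l/l)|$ is almost surely finite. Also $\log(\lceil w\rceil/w)\le Cw^{-\vartheta}$ for all $w>0$. Hence

$$\sup_z\,(ne^{-z})^\vartheta\,|Y_n(z)-z|=O_P(1).\tag{15}$$

STEP 2. Choose $\vartheta$ so that $p=(2+\varepsilon)\vartheta>1$. Let $j$ be a large integer, $x\in[j,j+1]$ and $n=n(x)$. Since $\log n\ge x_n\ge j$, we have $\delta_n\le k_n^{-\vartheta}\le j^{-p}$.

By (5), (15) and the tightness of $T_n$, there is a constant $B$, independent of $x$ and $j$, such that with positive probability both of the following hold:

$$|A_n-\gamma D(x)|\le Bj^{-p},$$

$$|Y_n(x_n+s)-x-s|\le\eta_j(s):=Bj^{-p}(1+e^{s/2})\quad\text{for all }s.$$

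Evaluating (14) at a point of this event gives the nonrandom bound

$$|\mathcal E(x)|\le Bj^{-p}+\int m\big([x+s-\eta_j(s),\,x+s+\eta_j(s)]\big)\,|d\varphi|(s).$$

By translation boundedness, $\int_j^{j+1}m([x+s-\eta,x+s+\eta])\,dx\le C\eta$ for all $s$ and all $\eta>0$. Thus (1) yields $\int_j^{j+1}|\mathcal E(x)|\,dx\le Cj^{-p}$. Moreover, $\mathcal E$ is bounded, and $\mathcal E(x)=O(e^{x/2})$ as $x\to-\infty$. Hence $\mathcal E\in L^1(\mathbb R)$.

STEP 3. Choose a Schwartz function $\chi$ with integral one, whose Fourier transform is supported in a compact neighborhood of zero on which that of $\varphi$ does not vanish. By Wiener's division theorem (Korevaar, 2004, Chapter II), $\chi=\varphi*\psi$ for some $\psi\in L^1$. Therefore

$$\frac d{dx}\int\chi(t)\,r(x+t)\,dt=\int\chi(y-x)\,dr(y)=\int\psi(w)\,\mathcal E(x+w)\,dw$$

is integrable, and $\int\chi(t)r(x+t)\,dt$ has a finite limit as $x\to\infty$.

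By (D1), $r(x+t)-r(x)\to0$ for every $t$, and this difference is bounded in absolute value by $C(1+|t|)$. By dominated convergence, $r(x)$ has the same limit. Thus $s^{1/a}Q(1-s)$ tends to a finite positive constant as $s\downarrow0$. The theorem follows by inversion. ∎
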